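# Trading Inference for Training Stages in Tree Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial loss used in moment distributionally robust parsing turns a surrogate excess risk $\varepsilon$ into a target excess risk $\varepsilon$, but it optimizes over the tree polytope during training. Least squares needs no inference during training and guarantees only $O(\sqrt\varepsilon)$. We determine what is achievable with $r$ training stages, each minimizing a normalized loss that may depend on earlier stages.

For every target loss that counts the fraction of missed parts, we construct convex stage losses that treat the parts separately and guarantee $O_r(\varepsilon^{1-2^{-r}})$. Inference is called once, at prediction time. For fixed $r$ the bound is optimal up to a constant factor in two settings: unconditionally for head-selection surrogates under the attachment loss, and for all efficiently trainable surrogates under the grandparent loss unless $\mathsf{NP}\subseteq\mathsf{BPP}$. In both settings, $(1+o(1))\log_2\log_2(1/\varepsilon)$ stages are necessary and sufficient for a bound that is linear up to logarithmic factors. The upper bound also yields robustness to total variation shift for well-specified finite models.

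## 1 Introduction

A graph-based dependency parser scores small parts of a tree and returns the tree with the largest total score. Its training can either respect the tree constraint or ignore it. Li et al. [2022] respect it. They minimize worst-case risk over a moment ambiguity set and obtain a Fisher consistent surrogate, which they optimize by constraint generation or by projection onto the arborescence polytope. For higher-order parts, where inference is NP-hard [McDonald and Satta, 2007], they pass to a local relaxation. Head selection [Dozat and Manning, 2017] and least squares [Ciliberto et al., 2016] ignore the constraint until prediction time.

The two approaches have different guarantees. Excess risk transfers linearly from the adversarial loss to the target loss, whereas it passes through a square root for least squares. We ask how much of the linear guarantee can be recovered without inference during training. The answer depends on the number of objectives that are minimized in sequence. Throughout, let
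$$\alpha_r:=1-2^{-r}.$$

**Contributions.** All results concern losses that count the fraction of missed parts, and surrogates whose stages have Bayes risk at most one.

1. We give an $r$-stage method with exponent $\alpha_r$ and constants independent of the output space (Theorem 1). Two stages improve $\varepsilon^{1/2}$ to $\varepsilon^{3/4}$.
2. We prove matching lower bounds for fixed $r$. They hold unconditionally for head selection under the attachment loss (Theorem 2). Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, they hold for every efficiently trainable surrogate under the grandparent loss (Theorem 3). Neither bound assumes convexity, smoothness or an efficient prediction rule.
3. We show that the best exponent of efficiently trainable surrogates is $\alpha_r$ on every explicit output family whose consensus problem has no randomized polynomial-time algorithm (Theorem 5).
4. We carry the exponent over to distribution shift, with an upper bound for well-specified finite classes and a converse for stages with constant spread (Theorem 6 and Proposition 7).

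**Paper structure.** Section 2 gives background. Section 3 presents the method and the lower bounds, Section 4 extends them, and Section 5 concludes. Proofs are in Appendix A.

## 2 Background and Related Works

### 2.1 Tree Structured Prediction

Let $E$ be a finite set of parts and $\mathcal Y$ a family of $n$-element subsets of $E$, identified with their indicator vectors. The associated *part loss* is
$$\ell(\hat y,y):=1-\langle\hat y,y\rangle/n .$$
For parsing, $\mathcal Y$ is the set of non-projective dependency trees on $n$ words in which the dummy root has one child. The *attachment loss* has a part (head, word) for each word. The *grandparent loss* has a part (head of the head, head, word), with a blank first entry for the child of the root. The normalized Kendall distance between rankings is another part loss.

For a distribution $p$ on $\mathcal Y$, write $\mu:=\mathbb E_pY$ for its marginals and
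$$\operatorname{reg}(\hat y,p):=\mathbb E_p\ell(\hat y,Y)-\min_{y\in\mathcal Y}\mathbb E_p\ell(y,Y).$$
If $\hat y$ is random, we also average over it.

### 2.2 Surrogates With and Without Inference

With $\mathcal M:=\operatorname{conv}\mathcal Y$, the unregularized adversarial loss of a score vector $u$ is
$$S(u,y)=\min_{a\in\mathcal M}\max_{q\in\mathcal M}\ 1-\langle a,q\rangle/n+\langle u,q-y\rangle$$
[Fathony et al., 2018, Nowak-Vila et al., 2020, Li et al., 2022]. One predicts a random output whose mean is the minimizing $a$. Taking $q=\mu$ shows that the surrogate risk dominates the target risk. Taking $u=y^*/n$ and $a=y^*$ for a Bayes output $y^*$ shows that the two minimal risks agree. This gives the known linear bound.

Linear bounds are also known for consistent polyhedral losses [Frongillo and Waggoner, 2021], for smooth losses built from the target Bayes risk [Cao et al., 2025], and for losses that sum over the whole output space [Mohri and Zhong, 2026].

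Least squares remains consistent and easy to train when inference is hard, and it has a square-root bound [Ramaswamy et al., 2013, Ciliberto et al., 2016, Osokin et al., 2017]. The square-root lower bounds of Osokin et al. [2017] and Frongillo and Waggoner [2021] concern quadratic surrogates and smooth, locally strongly convex surrogates respectively.

### 2.3 Adaptive Training

Nonadaptive reductions to binary classification have square-root bounds [Langford and Zadrozny, 2005, Langford and Beygelzimer, 2005]. Adaptive tournaments remove the square root in multiclass classification [Beygelzimer et al., 2009]. This is the closest precedent for our upper bound, but a tournament has a leaf for every output.

Our stage losses use the integral representation of proper losses [Schervish, 1989] and the idea of concentrating their weight near a chosen threshold [Buja et al., 2005]. Schedules with exponents $1-2^{-j}$ are familiar from batched bandits [Perchet et al., 2016].

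Our hardness proof encodes satisfiability bits in an optimal value, as in Krentel [1988], and then excludes candidate values, as in membership comparability [Sivakumar, 1999]. Its decoding step follows Goldreich and Levin [1989].

## 3 Method

### 3.1 Formulation

An *$r$-stage surrogate* consists of arbitrary report sets $\mathcal U_1,\dots,\mathcal U_r$, losses $S_j(u_j,y\mid u_{<j})\in[0,\infty)$, and a link $\psi$ from $u=(u_1,\dots,u_r)$ to a possibly random output. Stage $j$ fits a function $f_j$ of the input while $f_1,\dots,f_{j-1}$ are frozen. Its conditional Bayes risk and regret are
$$H_j(p\mid u_{<j}):=\inf_{v\in\mathcal U_j}\mathbb E_pS_j(v,Y\mid u_{<j}),\qquad R_j(u,p):=\mathbb E_pS_j(u_j,Y\mid u_{<j})-H_j(p\mid u_{<j}).$$
**We always require $H_j\le1$.** Without a normalization, any bound could be improved by rescaling.

The quantity of interest is the largest target excess risk that is compatible with excess risk $\varepsilon$ at every stage:
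$$\Gamma(\varepsilon):=\sup_{\mathbb P,f}\Big\{\mathbb E\operatorname{reg}\big(\psi(f(X)),\mathbb P_{Y|X}\big):\ \mathbb E R_j\big(f(X),\mathbb P_{Y|X}\big)\le\varepsilon\ \text{ for all }j\Big\}.$$
Let $\Gamma^\circ\le\Gamma$ be the same supremum over distributions with a single input. We prove upper bounds for $\Gamma$ and lower bounds for $\Gamma^\circ$.

### 3.2 Stagewise Marginal Estimation

Each stage reports an estimate $u_j\in[0,1]^E$ of the marginals, starting from $u_0=0$. It uses a proper loss that is most sensitive near the previous estimate. The accuracy of that estimate varies with the input and is unknown, so we mix windows of several widths.

Fix a probability vector $(\pi_k)_{k\ge1}$ with $\pi_1>0$, and let $w_{j,k}:=2^{-k\alpha_j}$. Define
$$\omega_j(t\mid c):=\sum_{k\ge1}\frac{\pi_k}{w_{j-1,k}}\,\mathbf 1\big[|t-c|\le2w_{j-1,k}\big],$$
$$S_j(u_j,y\mid u_{<j}):=\frac1{8n}\sum_{e\in E}\int_{y_e}^{u_{j,e}}(t-y_e)\,\omega_j(t\mid u_{j-1,e})\,dt,\qquad \psi(u)\in\arg\max_{y\in\mathcal Y}\langle u_r,y\rangle. \tag{1}$$

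The first stage is least squares, and no stage refers to $\mathcal Y$. In the score $\int_0^{u_{j,e}}\omega_j(t\mid u_{j-1,e})\,dt$, the integral for part $e$ has derivative $u_{j,e}-y_e$. It is therefore convex and 1-Lipschitz in that score.

Since $\int\omega_j\le4$, the integral is at most $4$ when $y_e=1$ and at most $4u_{j,e}$ when $y_e=0$. Thus $0\le S_j\le1$ whenever $\|u_j\|_1\le n$. In particular $H_j\le1$.

**Theorem 1.** *Consider any part loss and any $r\ge1$. For $0<\varepsilon\le1/2$ let $L:=\lceil\log_2(1/\varepsilon)\rceil$. The surrogate in Eq. (1) has the following guarantees.*

*(a) With $\pi_k=1/(k(k+1))$, we have $\Gamma(\varepsilon)\le130\,rL^2\,\varepsilon^{\alpha_r}$ for all such $\varepsilon$ simultaneously. In particular, the surrogate is consistent.*

*(b) For a given $\varepsilon$, with $\pi_k\propto2^{k/2^r}$ on $1\le k\le L$, we have*
$$\Gamma(\varepsilon)\le66\,r\min\{L,2^{r+1}\}\,\varepsilon^{\alpha_r}.$$

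Exact inference is not essential. If $\psi$ only attains a fraction $\beta\le 1$ of the maximum score, the expected accuracy is at least $\beta$ times the Bayes accuracy, minus twice the stated bound.

### 3.3 Lower Bounds

Call a surrogate a *head-selection surrogate* if each stage is a sum of nonnegative terms, one per word, where each term has its own freely chosen report and sees only that word's true head. The terms may depend arbitrarily on all earlier reports. For the attachment loss, Eq. (1) has this form.

**Theorem 2.** *For the attachment loss on $n\ge4$ words, every $r$-stage head-selection surrogate satisfies $\Gamma^\circ(\varepsilon)\ge10^{-5}\varepsilon^{\alpha_r}$ for all $\varepsilon\in(0,1]$.*

For second-order parts we need no restriction on the form of the loss. A family of $r$-stage surrogates indexed by $n$ is *efficiently trainable* if the following tasks take time polynomial in $n$, the input length and $1/\eta$:

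- Given $u_{<j}$ and a distribution $p$ listed by its atoms, find $u_j$ with stage regret at most $\eta$.
- Given $u_{\le j}$ and $y$, evaluate $S_j(u_j,y\mid u_{<j})$ to within $\eta$.

This asks only that training be possible when all examples share one input. Eq. (1) qualifies, because $u_j=\mu$ is optimal. Nothing is required of the link.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $r\ge1$ and $a>0$. For every efficiently trainable $r$-stage family for the grandparent loss, there are infinitely many $n$ such that*
$$\Gamma_n^\circ(\varepsilon)\ge c\,\varepsilon^{\alpha_r}\qquad\text{for all }\varepsilon\in[n^{-a},1].$$

The theorem covers normalized surrogates built from local polytopes, semidefinite relaxations or any other polynomial-time substitute for inference.

**Corollary 4.** *Let $\varepsilon\le1/4$. For every part loss, $r=\lceil\log_2L\rceil$ stages suffice for $\Gamma(\varepsilon)\le132\,rL\,\varepsilon$. Conversely, in the setting of Theorem 2 or Theorem 3, if $\Gamma_n(\varepsilon)\le\Lambda\varepsilon$ for all $n$ and some $\Lambda\ge1$, then*
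$$r\ge\log_2\log_2(1/\varepsilon)-\log_2\log_2(C\Lambda)$$
*for an absolute constant $C$.*

## 4 Extensions

### 4.1 General Output Families

Call a family $(\mathcal Y_n)$ *explicit* if it has polynomially many parts, membership is decidable in polynomial time, and one can list in polynomial time outputs $z_0,\dots,z_d$ whose affine hull contains $\mathcal Y_n$. Its *consensus problem* is to minimize $\sum_{l}\ell(y,y_l)$ over $y\in\mathcal Y_n$, given $y_1,\dots,y_m\in\mathcal Y_n$.

**Theorem 5.** *Fix $r$ and an explicit family. Suppose an efficiently trainable $r$-stage surrogate satisfies $\Gamma^\circ_n(\varepsilon)\le\operatorname{poly}(n)\,\varepsilon^\beta$ for all $n$ and $\varepsilon\in(0,1]$, where $\beta>\alpha_r$ is constant. Then the consensus problem is solvable in randomized polynomial time.*

By Theorem 1(a), every $\beta<\alpha_r$ is attainable. So if consensus has no such algorithm, the supremum of attainable exponents is exactly $\alpha_r$.

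Rankings under the Kendall distance are an example, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Their consensus problem is NP-hard [Bartholdi et al., 1989]. A spanning list is obtained by taking, for each pair of items, two rankings that differ by an adjacent swap of that pair.

### 4.2 Distribution Shift

The exponent also measures robustness. In the next result every stage uses the same hypothesis class and the same sample.

**Theorem 6.** *Let $\mathcal F$ be a finite class of maps into $\{u\in[0,1]^E:\|u\|_1\le n\}$. Given $m$ independent samples from $\mathbb Q$, choose $f_1,\dots,f_r\in\mathcal F$ in turn by minimizing the empirical risks of Eq. (1). Let $\Delta\ge0$ and $\rho\in(0,1)$, and suppose*
$$\varepsilon:=2\Delta+\sqrt{2\ln(2r|\mathcal F|^2/\rho)/m}\le1/2.$$
*Use either choice of $\pi$ in Theorem 1. With probability at least $1-\rho$, the corresponding bound of that theorem holds for the target excess risk under every $\mathbb P$ that is within total variation distance $\Delta$ of $\mathbb Q$ and whose marginal function $x\mapsto\mathbb E_{\mathbb P}[Y\mid x]$ belongs to $\mathcal F$.*

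For a converse, say that a surrogate has *spread* $\sigma\in(0,1]$ if, for every stage and every history, some label gives two reports losses that differ by at least $\sigma$. On trees with $n\ge2$, Eq. (1) has spread $1/64$ when each word's reported entries are restricted to sum to at most one.

**Proposition 7.** *Let a surrogate have spread $\sigma$, and let $\Delta\in(0,1)$ and $\delta<\Gamma^\circ(\sigma\Delta/r)$. There are distributions $\mathbb P,\mathbb Q$ at total variation distance $\Delta$ and classes $\mathcal F_1,\dots,\mathcal F_r$ such that:*

1. *Stagewise minimization of the $\mathbb Q$-risk has a unique solution.*
2. *Along that solution, every $\mathcal F_j$ has zero approximation error under $\mathbb P$.*
3. *The target excess risk under $\mathbb P$ exceeds $\delta$.*

Hence, in the settings of Theorems 2 and 3 with fixed $r$ and $\sigma$, a shift of size $\Delta$ can cost $\Omega(\Delta^{\alpha_r})$ even with unlimited data.

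## 5 Discussion and Conclusion

Optimizing over the tree polytope gives a linear bound in one stage. Without inference, each additional stage halves the gap between the exponent and one. Theorems 2, 3 and 5 show that this cannot be improved under their respective assumptions.

The lower bounds concern sequences of risk minimizations. They do not cover procedures such as minimum distance estimation [Yatracos, 1985], which compares all pairs of hypotheses. We do not claim an optimal dependence on $m$ in Theorem 6, and minimization over the class used there need not be convex. The upper and lower bounds on $\Gamma$ differ by a factor $O(r2^r)$, which we leave open.

## A Technical Proofs

We write $\alpha=\alpha_r$.

### A.1 The Upper Bound

**Proof of Theorem 1.** Fix $p$, the reports and a part $e$, and drop the index $e$. The expected integral in Eq. (1) has derivative $(u_j-\mu)\omega_j$ in $u_j$. Its regret is therefore
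$$\rho_j=\int_\mu^{u_j}(t-\mu)\,\omega_j(t\mid u_{j-1})\,dt.$$
Let $\rho:=\max_j\rho_j$. We claim that for every $k$,
$$\rho<\pi_k2^{-k-1}\quad\Longrightarrow\quad|u_j-\mu|\le w_{j,k}\ \text{ for }0\le j\le r. \tag{2}$$

The case $j=0$ holds because $w_{0,k}=1$. Suppose $|u_{j-1}-\mu|\le w:=w_{j-1,k}$. Then $\omega_j\ge\pi_k/w$ within distance $w$ of $\mu$, so
$$\rho_j\ge\frac{\pi_k}{2w}\min\{|u_j-\mu|,w\}^2.$$
The squared minimum is thus less than $2^{-k}w=w_{j,k}^2\le w^2$. This proves Eq. (2).

Let $M:=\max_{1\le k\le L}2^{(1-\alpha)k}/\pi_k$. If the premise of Eq. (2) holds for every $k\le L$, then $|u_r-\mu|\le2^{-\alpha L}$. Otherwise let $k$ be its first failure. Using Eq. (2) at $k-1$, or the trivial bound if $k=1$, we get
$$|u_r-\mu|\le2\cdot2^{-\alpha k}\le4\rho\,2^{(1-\alpha)k}/\pi_k.$$
In both cases,
$$|u_r-\mu|\le2^{-\alpha L}+4M\rho. \tag{3}$$

Now restore the index $e$, and note that $\sum_e\rho_e\le8n\sum_jR_j$. Let $\hat y=\psi(u)$ and let $y^*$ be a Bayes output. Then
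$$n\operatorname{reg}(\hat y,p)=\langle\mu,y^*-\hat y\rangle\le\langle\mu-u_r,y^*-\hat y\rangle.$$
At most $2n$ parts contribute, so Eq. (3) gives $\operatorname{reg}(\hat y,p)\le2\cdot2^{-\alpha L}+32M\sum_jR_j$. Averaging over inputs,
$$\Gamma(\varepsilon)\le2\varepsilon^\alpha+32rM\varepsilon.$$

We have $2^{(1-\alpha)L}\le2\varepsilon^{\alpha-1}$. In case (a) this gives $M\le4L^2\varepsilon^{\alpha-1}$. In case (b), using $1-2^{-x}\ge x/2$ on $[0,1]$,
$$M=\sum_{k=1}^L2^{(1-\alpha)k}\le2\varepsilon^{\alpha-1}\min\{L,2^{r+1}\}.$$
Both bounds follow.

For a $\beta$-approximate link,
$$\beta\langle\mu,y^*\rangle-\langle\mu,\hat y\rangle\le\sum_{e\in y^*}|\mu_e-u_{r,e}|+\sum_{e\in\hat y}|\mu_e-u_{r,e}|.$$
Each part is counted at most twice, so the bound at most doubles. ∎

### A.2 Intervals on Which All Stages Have Small Regret

Let $p_s:=(1-s)p_0+sp_1$ for $s\in[0,1]$. For a concave function $h$ and an interval $I=[s_-,s_+]$ with midpoint $\bar s$, put
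$$\operatorname{gap}_h(I):=2h(\bar s)-h(s_-)-h(s_+).$$
Suppose $h(s)$ is the Bayes risk of some loss at $p_s$, and $R(s)$ is the regret of a fixed prediction. Expected loss is affine in $s$. Hence $R$ is convex and
$$R(s_-)+R(s_+)=2R(\bar s)+\operatorname{gap}_h(I). \tag{4}$$
In particular, every prediction, even a random one, has regret at least $\operatorname{gap}_h(I)/2$ at some endpoint of $I$.

**Lemma 8.** *Let $\theta\le1/4$ be a power of two and let $\varepsilon\in(0,1]$. There is a power of two $w\in[\theta^2\varepsilon^\alpha/16,\ \theta]$, depending only on $\theta,\varepsilon,r$, with the following property. Divide $[\theta,1-\theta]$ into intervals of length $w$. For every $r$-stage surrogate and every segment $(p_s)$, one can certify at least a fraction $(1-\theta)^r$ of these intervals, where each certified interval $I$ has a report sequence $u$ satisfying*
$$R_j(u,p_s)\le\varepsilon\qquad\text{for all }j\text{ and all }s\in I.$$
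*For an efficiently trainable family, fixed $r$ and listed $p_0,p_1$, this takes time polynomial in $n$, the input length, $1/\theta$ and $1/\varepsilon$.*

*Proof.* Let $w_0=\theta$, and let $w_j$ be the largest power of two not exceeding $\min\{w_{j-1},\theta\sqrt{\varepsilon w_{j-1}}/2\}$. With $b:=\theta^2\varepsilon/16\le\theta$, we have $w_j\ge\min\{w_{j-1},\sqrt{bw_{j-1}}\}$. Induction gives $w_j\ge b^{\alpha_j}\theta^{1-\alpha_j}$, so $w:=w_r$ lies in the stated range.

At level zero, keep all intervals of length $\theta$ in the division of $[\theta,1-\theta]$. Suppose an interval has been kept at level $j-1$ with reports $u_{<j}$. Divide it into children of length $w_j$. For each child:

1. Find $u_j$ with regret at most $\eta:=\varepsilon/24$ at the midpoint.
2. Estimate the sum of its two endpoint regrets. Training at both endpoints and evaluating the losses gives error at most $6\eta=\varepsilon/4$.
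3. Keep the child if the estimate is at most $3\varepsilon/4$.

By convexity, $u_j$ has regret at most $\varepsilon$ throughout a kept child. The guarantees for earlier stages are inherited from the parent.

Let $h(s):=H_j(p_s\mid u_{<j})$. By Eq. (4), every child with $\operatorname{gap}_h\le\varepsilon/4$ is kept. Since $h:[0,1]\to[0,1]$ is concave, its one-sided slopes on $[\theta,1-\theta]$ lie in $[-1/\theta,1/\theta]$. The gap of a child is at most $w_j/2$ times the decrease in slope across it. The gaps therefore sum to at most $w_j/\theta$, and the number of discarded children is at most
$$\frac{4w_j}{\theta\varepsilon}\le\theta\,\frac{w_{j-1}}{w_j}.$$
So a fraction at least $1-\theta$ of the children survives. Certify the intervals kept at level $r$. ∎

Bounded-error randomized training and evaluation can also be allowed. Repeat them, taking medians of evaluations and the best evaluated report, until the failure probability is exponentially small. With high probability, one random string is then valid for all inputs of the relevant length. We may therefore treat certification as deterministic.

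### A.3 Head Selection

**Proof of Theorem 2.** Attach a word $h_1$ to the root and a word $h_2$ to $h_1$. Form $N=\lfloor(n-2)/2\rfloor\ge n/5$ ordered pairs $(v,v')$ from the other words. Attach any remaining word to $h_1$.

For $s,s'\in[0,1]$, let $x=(4+s)/10$ and $x'=(4+s')/10$. Draw a tree as follows. With probability $x$, every $v$ has head $v'$. On a disjoint event of probability $x'$, every $v'$ has head $v$. All words still lacking a head attach to $h_1$ or to $h_2$, according to one independent fair coin. The resulting distribution $p_{s,s'}$ is affine in $(s,s')$.

A tree cannot use both arcs of a pair. The best expected number of correct heads in a pair is thus
$$\max\Big\{x+\frac{1-x'}2,\ x'+\frac{1-x}2\Big\}=\frac12+\frac{x+x'}4+\frac3{40}|s-s'|.$$
Hence the Bayes risk is an affine function minus $\frac{3N}{40n}|s-s'|$.

Apply Lemma 8 to $p_{s,s}$ with $\theta=1/4$ and tolerance $\varepsilon/2$. We obtain reports $u$ and a certified interval $[s_-,s_+]$ of length $w\ge\varepsilon^\alpha/512$.

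The head distribution of each word depends on at most one of $s,s'$, and stage regret is a sum over words. Therefore
$$R_j(u,p_{s_-,s_+})+R_j(u,p_{s_+,s_-})=R_j(u,p_{s_-,s_-})+R_j(u,p_{s_+,s_+})\le\varepsilon.$$
Along the segment from $p_{s_-,s_+}$ to $p_{s_+,s_-}$, the Bayes risk has gap $6Nw/(40n)$. By Eq. (4), $\psi(u)$ has regret at least $3w/200\ge10^{-5}\varepsilon^\alpha$ at one of these two distributions. ∎

### A.4 The Grandparent Loss

We use two published results.

- **PCP theorem** [Arora et al., 1998]. For some rational $\gamma\in(0,1)$, there is a polynomial-time map from Boolean circuits to 3-CNF formulas. Satisfiable circuits map to satisfiable formulas. For an unsatisfiable circuit, every assignment violates at least a fraction $\gamma$ of the clauses.
- **Isolation** [Valiant and Vazirani, 1986]. Suppose a randomized polynomial-time algorithm finds, with constant probability, the solution of every formula that has exactly one solution. Then $\mathsf{NP}=\mathsf{RP}$.

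**Lemma 9.** *Let $\kappa:=\gamma/120$. Given circuits $\varphi_1,\dots,\varphi_k$, let $\chi_i=1$ if $\varphi_i$ is unsatisfiable and $\chi_i=0$ otherwise. Divide $[1/4,3/4]$ into $2^k$ equal intervals numbered from zero, and let $s^*$ be the midpoint of interval $\sum_i2^{i-1}\chi_i$. For any $n$ exceeding a fixed polynomial in the total circuit size, one can list in time polynomial in $n$ two distributions $p_0,p_1$ on dependency trees such that the grandparent Bayes risk at $p_s$ is an affine function of $s$ plus $\kappa\min\{s,s^*\}$.*

*Proof.* **A weighted formula.** Let $b_i:=2^{i-k-2}$ and $s_0:=1/4+2^{-k-2}$, so that $s^*=s_0+\sum_ib_i\chi_i$. Apply the PCP map to each $\varphi_i$, using disjoint variables, and let $M_i$ be the number of resulting clauses. Introduce new variables $g_0,\dots,g_k$ and the following weighted clauses.

| Clause | Weight |
|---|---|
| $C\vee g_i\vee g_0$, for each clause $C$ of formula $i$ | $b_i/M_i$ |
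| $\neg g_i\vee g_0$, for $1\le i\le k$ | $\gamma b_i$ |
| $g_0$ | $\gamma s_0$ |
| $\neg g_0$ | $\gamma s$ |

If $g_0$ is true, the violated weight is $\gamma s$. If $g_0$ is false, the optimal cost of block $i$ is exactly $\gamma b_i\chi_i$, because setting $g_i$ to true costs $\gamma b_i$. The minimum violated weight is therefore $\gamma\min\{s,s^*\}$.

Write $W_C(s)$ for the weight of a clause $C$ in the table. Each clause has between one and five distinct literals, and $\sum_CW_C(1)\le3$.

**The words.** One top word attaches to the root. Its children are two words $T$ and $F$, nineteen hub words, and any padding words. There is one word for each variable. Clause $C$ receives $n_C:=\lceil nW_C(1)/6\rceil$ words, each with parameter
$$\lambda_C(s):=\frac{nW_C(s)}{6n_C}\in[0,1].$$
The number of clause words is at most $n/2$ plus the number of clauses, so the construction fits.

**The distributions.** For $s\in\{0,1\}$, toss a fair coin and attach all variable words to $T$ or all to $F$. This sets all variables to true or all to false.

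A word of clause $C$ attaches to the variable of each satisfied literal with conditional probability $(1+\lambda_C)/10$. These probabilities sum to at most one. Otherwise the word attaches to a hub. Its overall hub probability lies in $[1/2,19/20]$. Give $1/20$ of probability to the first hub, and divide the rest equally among the other eighteen.

Use one common uniform random number for the choices of all clause words. Then $p_0$ and $p_1$ have $O(n)$ atoms with rational probabilities.

**The Bayes risk.** All part probabilities are affine in $\lambda_C$. So under $p_s$, a clause word has probability $(1+\lambda_C(s))/20$ for each part that represents one of its literals. It has probability $1/20$ for the first hub and at most $1/20$ for any other part. A variable word has two parts of probability $1/2$, and all other words have deterministic parts.

Given any predicted tree, declare a variable true exactly when its head is $T$. A clause word can earn more than $1/20$ only if this assignment satisfies its clause. Conversely, every assignment is realized by a tree in which words of satisfied clauses attach to a satisfying variable and the other clause words attach to the first hub.

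The best expected overlap is thus a constant plus $n/120$ times the maximum satisfied weight. The total weight is affine in $s$, so the lemma follows. ∎

**Proof of Theorem 3.** Take $c:=\kappa/2048$ and suppose the conclusion fails. Round the offending $\varepsilon$ down to a power of two. Then for every large $n$, some power of two $\varepsilon\in[n^{-a}/2,1]$ satisfies
$$\Gamma_n^\circ(\varepsilon)<\kappa\varepsilon^\alpha/1024. \tag{5}$$

Let $\varphi$ be a formula with a unique solution $z\in\mathbb F_2^N$. Take $n$ to be a sufficiently large fixed power of its size. The algorithm below tries all $O(\log n)$ values of $\varepsilon$ and verifies its answers, so we may assume Eq. (5).

Let $w=2^{-k-1}$ be the length given by Lemma 8 for $\theta=1/4$. Then $w\ge\varepsilon^\alpha/256$, and $2^k$ is polynomial in $n$.

**Excluding hash values.** For $A\in\mathbb F_2^{k\times N}$, apply Lemma 9 to the circuits $\varphi(x)\wedge[(Ax)_i=0]$. Their unsatisfiability vector is $Az$. Run Lemma 8 on the resulting segment, and let $\mathcal C(A)\subseteq\mathbb F_2^k$ index the certified intervals.

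The interval indexed by $Az$ has Bayes risk gap $\kappa w/2$. If it were certified, Eq. (4) would give $\Gamma^\circ_n(\varepsilon)\ge\kappa w/4$, contrary to Eq. (5). With $q:=(3/4)^r$, we therefore have, for every $A$,
$$Az\notin\mathcal C(A),\qquad|\mathcal C(A)|\ge q2^k. \tag{6}$$

**Recovering the solution.** Draw $A$ uniformly and try every value $t\in\mathbb F_2^k$. Consider the correct value $t=Az$.

In each trial, draw uniform $g\in\mathbb F_2^k$ and $b\in\mathbb F_2^N$, and put $A':=A+gb^{\mathsf T}$. Then $A'z=t+\langle b,z\rangle g$. By Eq. (6),
$$t\in\mathcal C(A')\ \Rightarrow\ \langle b,z\rangle=1,\qquad t+g\in\mathcal C(A')\ \Rightarrow\ \langle b,z\rangle=0.$$
The trial yields a correct equation whenever $A'z+g\in\mathcal C(A')$. This has probability at least $q$, because $g$ is uniform and independent of $A'$. Hence, with probability at least $q/2$ over $A$, the conditional success probability of a trial is at least $q/2$.

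Fix such an $A$. While the collected vectors $b$ span fewer than $(q/4)2^N$ points, each trial enlarges their span with probability at least $q/4$. By Markov's inequality, after $\lceil8N/q\rceil$ trials the equations have at most $4/q$ solutions with probability at least $1/2$. Whenever there are this few solutions, test each of them in $\varphi$.

This finds $z$ in polynomial time with probability at least $q/4$. By isolation, $\mathsf{NP}\subseteq\mathsf{BPP}$, a contradiction. ∎

**Proof of Corollary 4.** If $2^r\ge L$, then $\varepsilon^{\alpha}\le2\varepsilon$, and Theorem 1(b) applies. For the converse, Theorem 2 or Theorem 3 gives $\varepsilon^{-2^{-r}}\le C\Lambda$. Take logarithms twice. ∎

### A.5 General Output Families

**Proof of Theorem 5.** We follow the Bayes output along a segment from a known output to a consensus. A random perturbation, in the spirit of Mulmuley et al. [1987], lets us identify each change of output.

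Let $\hat p$ be the empirical distribution of $y_1,\dots,y_m$. Let $K$ be the least power of two with $K\ge\max\{mn,d,r+6,2^{10}\}$. For $s\in[0,1]$ and $\xi\in[0,K^{-3}]^d$, define
$$p_{s,\xi}:=\frac{(1-s)\hat p+s\delta_{z_0}+\sum_{i=1}^d\big(\xi_i\delta_{z_i}+(K^{-3}-\xi_i)\delta_{z_0}\big)}{1+dK^{-3}}.$$

Bayes outputs maximize the affine score
$$A_y(s,\xi):=m(1+dK^{-3})\,\mathbb E_{p_{s,\xi}}\langle y,Y\rangle.$$
Its slope $v_0(y)$ in $s$ and its slopes $v_i(y)=m\langle y,z_i-z_0\rangle$ in $\xi_i$ are integers in $[-K,K]$. Since $y$ lies in the affine hull of the $z_i$, the vector $(v_1(y),\dots,v_d(y))$ determines $y$. Given a candidate vector, linear algebra and the membership test recover the output or show that none exists.

At $s=1-K^{-2}$ the unique maximizer is $z_0$. At $s=K^{-2}$ every maximizer is a consensus. Indeed, in each case the dominant term separates its maximizers from other outputs by at least $1-K^{-2}$, while the remaining terms vary by at most $2/K$.

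**Step 1: excluding kinks.** A *kink for $\xi$* is a breakpoint of $s\mapsto\max_yA_y(s,\xi)$. There are at most $2K$ kinks, and at each one the slope of the Bayes risk changes by at least $1/(2K)$.

Let $\theta:=K^{-20}$. Since $\beta>\alpha$, we can choose a power of two $\varepsilon\ge1/\operatorname{poly}(K)$ with
$$\Gamma_n^\circ(\varepsilon)<\theta^3\varepsilon^\alpha/(64K).$$
Take $w$ from Lemma 8 and put $\nu:=\theta w$. Then $\Gamma_n^\circ(\varepsilon)<\nu/(4K)$.

Call $s$ *clear for $\xi$* if $[s-2\nu,s+2\nu]$ lies in an interval certified for the segment $p_{\cdot,\xi}$. Clearness is decidable in polynomial time, and it has two properties.

- A point within $\nu$ of a kink is not clear. Otherwise the interval of radius $\nu$ around the kink would lie in a certified interval. Its Bayes risk gap is at least $\nu/(2K)$, so Eq. (4) would give $\Gamma_n^\circ(\varepsilon)\ge\nu/(4K)$.
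- The points of $[0,1]$ that are not clear are covered by at most $K\theta/\nu$ grid cells of length $\nu$. The two ends of $[0,1]$ contribute length $2\theta$, uncertified intervals contribute at most $r\theta$, and the margins of certified intervals contribute at most $4\theta$.

**Step 2: making kinks move linearly.** Let $\tau:=8K\nu$, a power of two that is at most $K^{-12}$. Independently draw each $\xi_i$ uniformly from $\tau\mathbb Z\cap[0,K^{-3}/2)$ and $t$ uniformly from $\tau\mathbb Z\cap(0,K^{-12}]$.

Fix $i$ and all other coordinates of $\xi$. As a function of $(s,\xi_i)\in\mathbb R^2$, the maximum score is a maximum of at most $(2K+1)^2$ affine functions with distinct gradients. Call a value of $\xi_i$ *critical* if, for some $s$, either two maximizing functions have the same slope in $s$, or three have non-collinear gradients.

Each pair or triple accounts for at most one critical value. There are thus at most $(2K+1)^6\le K^7$ critical values, and $[\xi_i,\xi_i+K^{-12}]$ contains one with probability at most $4K^{-2}$. With probability at least $1-4/K$ this happens for no $i$. Assume so.

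Between kinks the maximizing output is now unique, because two maximizers would share $v_0$ and hence every $v_i$. Consider a kink $s^*\in(K^{-2},1-K^{-2})$ with maximizer $y$ on its right and $y'$ on its left. Put $x_i:=v_i(y)-v_i(y')$ for $0\le i\le d$, so that $1\le x_0\le2K$.

As $\xi_i$ increases by up to $K^{-12}$, both outputs remain maximal along the line on which they tie. Otherwise, the first function to overtake them on that line would have a gradient non-collinear with theirs, producing a critical value. So $s^*-tx_i/x_0$ is a kink for $\xi^{(i)}:=\xi+te_i$.

**Step 3: reading the change of output.** Say that $t$ is *bad for $\xi'$* if some point of $[0,1]$ that is not clear for $\xi'$ lies within $\nu$ of $s'+tg/h$, where $s'$ is a kink for $\xi'$ and $g,h$ are integers with $1\le|g|\le4K$ and $1\le h\le2K$.

Fix $\xi',s',g,h$. The points $s'+tg/h$ are at least $4\nu$ apart, so distinct values of $t$ require distinct cells of the cover in Step 1. The fraction of such $t$ is at most
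$$\frac{K\theta/\nu}{K^{-12}/\tau}=8K^{-6}.$$
There are at most $32K^3$ choices of $(s',g,h)$. For each fixed $\xi'$, at most a fraction $256K^{-3}$ of the values $t$ is therefore bad.

The map $(\xi,t)\mapsto(\xi^{(i)},t)$ is injective, and $\xi^{(i)}$ ranges over at most twice as many points as $\xi$. So $t$ is bad for some $\xi^{(i)}$ with probability at most $512K^{-2}$. Assume that this does not happen.

Let $\hat s\in\nu\mathbb Z$ be within $\nu$ of $s^*$. For integers $|x|\le2K$, all the points $\hat s-tx/x_0$ lie in $[0,1]$. By Steps 1 and 2, the point with $x=x_i$ is not clear for $\xi^{(i)}$. Every other one is clear, because $t$ is not bad. Thus $\hat s$ and $x_0$ reveal $(x_1,\dots,x_d)$.

Try all $\hat s\in\nu\mathbb Z\cap[0,1]$ and all $x_0\in\{1,\dots,2K\}$, and retain a vector whenever each coordinate has exactly one answer. We obtain a polynomial-size list that contains the change at every kink in $(K^{-2},1-K^{-2})$.

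**Step 4: following the optimum.** Start from $y=z_0$. Subtract each listed vector from $(v_1(y),\dots,v_d(y))$ and recover the legal outputs that result. Among those with smaller $v_0$, move to the one whose score meets $A_y(\cdot,\xi)$ at the largest $s$. Break ties by the smallest $v_0$.

Applied to all outputs, this rule selects the next maximizer as $s$ decreases. That maximizer is among the candidates until we reach $s=K^{-2}$, so the restricted rule selects it too. Within $2K$ moves we visit a consensus. Return the best output visited. The failure probability is at most $4/K+512/K^2<1/3$. ∎

### A.6 Distribution Shift

**Proof of Theorem 6.** On $\mathcal F$ the stage losses lie in $[0,1]$, and stage $j$ depends only on the pair $(f_{j-1},f_j)$. Apply Hoeffding's inequality and a union bound over at most $r|\mathcal F|^2$ losses. With probability at least $1-\rho$, every empirical risk is within $\sqrt{\ln(2r|\mathcal F|^2/\rho)/(2m)}$ of its $\mathbb Q$-risk.

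Each $\mathbb Q$-risk is within $\Delta$ of the corresponding $\mathbb P$-risk. The marginal function of $\mathbb P$ belongs to $\mathcal F$ and is optimal at every stage, whatever the history. Comparing $f_j$ with it shows that each stage has excess risk at most $\varepsilon$ under $\mathbb P$. Theorem 1 applies. ∎

**Proof of Proposition 7.** Choose $u,p$ with $R_j(u,p)\le\sigma\Delta/r$ for all $j$ and $\operatorname{reg}(\psi(u),p)>\delta$. By the spread assumption, there are labels $y_j$ and reports $u_j^+,u_j^-$ such that
$$S_j(u_j^+,y_j\mid u_{<j})-S_j(u_j^-,y_j\mid u_{<j})\ge\sigma.$$
On inputs $x_0,\dots,x_r$, let
$$\mathbb P:=\delta_{x_0}\times p,\qquad\mathbb Q:=(1-\Delta)\mathbb P+\frac\Delta r\sum_{j=1}^r\delta_{(x_j,y_j)}.$$

Let $f_j$ equal $u_j^-$ at $x_j$ and $u_j$ elsewhere. For $v\in\mathcal U_j$, let $g_{j,v}$ equal $v$ at $x_0$, $u_j^+$ at $x_j$, and $u_j$ elsewhere. The class $\mathcal F_j:=\{f_j\}\cup\{g_{j,v}:v\in\mathcal U_j\}$ allows every report at $x_0$, so it has zero approximation error under $\mathbb P$.

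Suppose $f_1,\dots,f_{j-1}$ have been selected. The history at both $x_0$ and $x_j$ is $u_{<j}$. So the $\mathbb Q$-risk of each $g_{j,v}$ exceeds that of $f_j$ by at least
$$\sigma\Delta/r-(1-\Delta)\sigma\Delta/r>0.$$
By induction, $(f_1,\dots,f_r)$ is the unique solution. It predicts $\psi(u)$ at $x_0$. ∎

Finally, we verify the spread claimed for Eq. (1). A path and its reversal have no common part. So for one of them, say $y$, the previous report $c$ satisfies $\sum_{e\in y}c_e\le n/2$. For each window of half-width $2w$, integrating over $[c_e,c_e+w(1-c_e)]$ gives
$$\int_0^1(1-t)\,\omega_j(t\mid c_e)\,dt\ge(1-c_e)^2/2.$$
By Jensen's inequality, the report $0$ has loss at least $1/64$ on the label $y$, while the report $y$ has loss zero.
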